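\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[a4paper,left=2cm,right=2cm,top=3cm,bottom=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}

\def\1{\mathbf 1}
\def\mE{\mathbb{E}}
\def\mR{\mathbb{R}}
\def\mP{\mathbb{P}}
\DeclareMathOperator{\tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Short proofs of the spectral convergence rate bounds\\ for synchronous gossip push-sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gerencs\'er and Kornyik bounded the almost sure convergence rate of push-sum with i.i.d.\ synchronous gossip in terms of spectral data of the network. We give short, self-contained proofs of both of their theorems: the general bound, for message probability matrices without transient states, and the refined bound for symmetric transitive ones. Each follows from a one-step inequality for a single quadratic form, together with an elementary estimate on the weights. The condition on transient states is implicit in the original proof, and an example shows that it cannot be omitted.
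\end{abstract}

\section{Introduction}

Push-sum, introduced by Kempe, Dobra and Gehrke \cite{KDG} and extended as weighted gossip in \cite{BBTTV}, computes the average of values stored on a network using one-way messages only. Every agent keeps a value and a weight, forwards the same fraction of both, and takes their ratio as its estimate. On a strongly connected network, under mild conditions, the estimates converge exponentially fast, and one would like to know the exponent.

Iutzeler, Ciblat and Hachem \cite{ICH} bounded the error along a random sequence of times. Gerencs\'er and Gerencs\'er \cite{GG} described the almost sure (a.s.) rate through Lyapunov exponents, and Gerencs\'er \cite{G} bounded it, for i.i.d.\ updates on $N$ agents, by means of an $N^2\times N^2$ matrix. For synchronous gossip, where all agents send one message in each round, Gerencs\'er and Kornyik \cite{GK} obtained bounds that need only the eigenvalues of an $N\times N$ matrix. These bounds are the subject of this note.

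The proof in \cite{GK} studies the iterates of the operator $X\mapsto\mE[KXK^\top]$ and of its adjoint, $K$ being the random update matrix. The general bound comes from estimating an operator norm on a space of matrices. The transitive bound comes from a matrix recursion, which is turned into a recursion for eigenvalues, whose characteristic polynomial is then found by a change of basis and a determinant expansion. Both proofs use the Furstenberg--Kesten theorem, and both import an estimate on the weights \cite[Lemma 10]{G}, which rests on \cite[Lemma 44]{GG}. The later extension to correlated messages \cite{GK25} reuses the operator and the characteristic polynomial, and the extension to Markovian dynamics \cite{GK26} works with Kronecker squares and the same lemma of \cite{GG}.

Our aim is to reach the bounds of \cite{GK} by following one scalar quantity instead. For the general bound, this is the squared distance of a column of the matrix product from the constant vectors. For the transitive bound, it is a quadratic form given by a resolvent of the squared mean update. The randomness changes the matrix of this form by a multiple of the identity, and the polynomial of \cite{GK} appears on taking one trace. No operator on matrices is iterated, no determinant is computed, and the only probabilistic limit theorem needed is the strong law of large numbers.

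Several ingredients have earlier sources. Treating the numerator and the weights separately, and bounding the weights at times with geometric gaps, follows \cite{ICH}; we add the interpolation between those times. Deducing the a.s.\ rate directly from a moment bound is standard, and is done for push-sum in \cite[Corollary 12]{G}. The one-step estimate for the general bound is the classical mean square argument for linear consensus \cite{BGPS,FZ}, applied backwards in time. A quadratic potential was used on the complete graph in \cite{KDG}, and our resolvent solves a discrete Lyapunov equation, a usual device for systems with multiplicative noise. What is offered here is the resulting proof, in particular the trace argument in the transitive case. The bounds themselves are due to \cite{GK}.

Section \ref{sec:main} describes the process and states the theorems. Section \ref{sec:tools} reduces them to second moment estimates, which are proved in Section \ref{sec:proofs}. Two examples and closing comments follow in Sections \ref{sec:ex} and \ref{sec:conc}.

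\section{Main results}
\label{sec:main}

Fix $N\ge2$, a proportion $q\in[0,1]$ and a row-stochastic $N\times N$ matrix $P=(p_{ij})$, the message probability matrix. In one round, vertex $i$ sends the fraction $q$ of its holdings to a vertex $\beta_i$, where $\beta_1,\dots,\beta_N$ are independent and $\mP(\beta_i=j)=p_{ij}$. The update matrix and its mean are
\[
K=(1-q)I+qL,\quad L=\sum_i e_ie_{\beta_i}^\top,\qquad P_q:=\mE K=(1-q)I+qP .
\]
Given $x(0)\in\mR^N$, $w(0)=\1$ and independent copies $K(1),K(2),\dots$ of $K$, let
\[
x(t)^\top=x(t-1)^\top K(t),\qquad w(t)^\top=w(t-1)^\top K(t).
\]
With $\bar x=\frac1N\sum_ix_i(0)$ and $\log0=-\infty$, the convergence rate is
\[
\gamma:=\limsup_{t\to\infty}\frac1t\log\max_{i:\,w_i(t)>0}\left|\frac{x_i(t)}{w_i(t)}-\bar x\right| .
\]
For $q<1$ all weights are positive, so the maximum is over all vertices. For $q=1$ the restriction only removes the ratios that are undefined.

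Write $J=\1\1^\top/N$, let $\Gamma$ be the diagonal matrix with $\Gamma_{ii}=\sum_jp_{ji}$, and let $\rho(\cdot)$ and $\|\cdot\|$ stand for the spectral radius and the Euclidean norm. For symmetric $P$, denote the eigenvalues by $1=\lambda_1\ge\dots\ge\lambda_N\ge-1$ and put $\lambda_{q,i}=1-q+q\lambda_i$. We say that $P$ has \emph{no transient states} if the vertices split into classes with no messages between different classes and with $P$ irreducible on each class. This holds for every irreducible $P$ and for every symmetric $P$.

\begin{theorem}[{\cite[Theorem 1]{GK}}]
\label{thm:general}
If $P$ has no transient states, then
\begin{equation}
\label{eq:general}
\gamma\le\frac12\log\rho\Big((I-J)\big(P_q^\top P_q+q^2(\Gamma-P^\top P)\big)(I-J)\Big)\quad a.s.
\end{equation}
In particular, if $P$ is symmetric, then
\begin{equation}
\label{eq:symmetric}
\gamma\le\frac12\log\big((1-q)^2+2q(1-q)\lambda_2+q^2\big)\quad a.s.
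\end{equation}
\end{theorem}

\begin{remark}
The statement in the arXiv version of \cite{GK} lists no connectivity condition, but its proof needs $P$ to be irreducible in order to apply \cite[Lemma 10]{G}. Our condition is weaker than that. With no condition at all, \eqref{eq:general} is false; see Section \ref{sec:ex}.
\end{remark}

Call $P$ \emph{transitive} if the permutation matrices $\Pi$ satisfying $\Pi P\Pi^\top=P$ can move any vertex to any other.

\begin{theorem}[{\cite[Theorem 2]{GK}}]
\label{thm:transitive}
If $P$ is symmetric and transitive, then $\gamma\le\frac12\log\xi_1$ a.s., where $\xi_1$ is the largest real root of
\[
f(\xi)=\prod_{i>1}(\xi-\lambda_{q,i}^2)-\frac{q^2}N\sum_{i>1}(1-\lambda_i^2)\prod_{j>1,\ j\ne i}(\xi-\lambda_{q,j}^2).
\]
\end{theorem}

\begin{remark}
The arXiv version of \cite{GK} prints $\lambda_{q,i}$ in the last product. This is a misprint: the polynomial derived in its proof is the one above.
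\end{remark}

\section{Tools}
\label{sec:tools}

Put $y(t)=x(t)-\bar xw(t)$, so that the error at vertex $i$ is $y_i(t)/w_i(t)$. Since $K\1=\1$, the updates preserve coordinate sums. Hence
\[
y(t)=K(t)^\top y(t-1),\qquad y(t)\perp\1,\qquad \sum_iw_i(t)=N .
\]
The first lemma says that dividing by the weights does not affect exponential rates. Let $w_*(t)\in(0,N]$ be the smallest positive coordinate of $w(t)$.

\begin{lemma}
\label{lem:weights}
If $P$ has no transient states, then $\frac1t\log w_*(t)\to0$ a.s.
\end{lemma}

\begin{proof}
For $q\in\{0,1\}$ the weights are integers and the claim is clear. Let $0<q<1$. Treating each class separately, we may assume that $P$ is irreducible.

The matrix $K$ has finitely many values of positive probability, all nonnegative with positive diagonal. Their product, in any order, is therefore positive wherever one of them is, that is, wherever $P_q$ is. By irreducibility the $N$th power of this product is entrywise positive. So there is a sequence $A_1,\dots,A_\ell$ of such values for which all entries of $A_1\cdots A_\ell$ are at least some $c>0$.

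Let $T_1<T_2<\cdots$ be the multiples of $\ell$ at which the last $\ell$ updates were $A_1,\dots,A_\ell$. The increments of $T_k/\ell$ are i.i.d.\ geometric, so $T_{k+1}/T_k\to1$ a.s.\ by the strong law of large numbers. The total weight is $N$, hence $w_i(T_k)\ge cN$ for all $i$. As a vertex keeps at least the fraction $1-q$ of its weight in every round,
\[
w_*(t)\ge cN(1-q)^{t-T_k}\qquad\text{for }T_k\le t<T_{k+1},
\]
and here $t-T_k=o(t)$ a.s.
\end{proof}

\begin{lemma}
\label{lem:reduction}
If $P$ has no transient states and $\mE\|y(t)\|^2\le Cr^t$ for some $C,r\ge0$ and all $t\ge1$, then $\gamma\le\frac12\log r$ a.s.
\end{lemma}

\begin{proof}
For $s>r$ the sum $\sum_ts^{-t}\|y(t)\|^2$ has finite expectation, so its terms are a.s.\ bounded. Every error at time $t$ is at most $\|y(t)\|/w_*(t)$ in absolute value, so $\gamma\le\frac12\log s$ a.s.\ by Lemma \ref{lem:weights}. Let $s\downarrow r$ along a sequence.
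\end{proof}

We also need one expectation. As $L^\top L=\sum_ie_{\beta_i}e_{\beta_i}^\top$ has mean $\Gamma$,
\begin{equation}
\label{eq:B}
B:=\mE[K^\top K]=(1-q)^2I+q(1-q)(P+P^\top)+q^2\Gamma=P_q^\top P_q+q^2(\Gamma-P^\top P).
\end{equation}
Note that $B$ is positive semidefinite, and that $\Gamma=I$ when $P$ is symmetric.

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $Q=I-J$ be the orthogonal projection onto $\1^\perp$, and let $r=\rho(QBQ)$. From $K\1=\1$ we get $QK=QKQ$, so for every fixed vector $v$,
\begin{equation}
\label{eq:step}
\mE\|QKv\|^2=\mE\|QKQv\|^2\le\mE\|KQv\|^2=v^\top QBQv\le r\|Qv\|^2 .
\end{equation}
Fix $i$ and $t$. Set $v_{t+1}=e_i$ and $v_s=K(s)v_{s+1}$ for $s=t,\dots,1$. Since $K(s)$ is independent of $v_{s+1}$, applying \eqref{eq:step} $t$ times gives $\mE\|Qv_1\|^2\le r^t$. Now $y_i(t)=y(0)^\top v_1=y(0)^\top Qv_1$, because $y(0)\perp\1$. The Cauchy--Schwarz inequality and summation over $i$ yield
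\[
\mE\|y(t)\|^2\le N\|y(0)\|^2r^t,
\]
and \eqref{eq:general} follows from Lemma \ref{lem:reduction} and \eqref{eq:B}.

For symmetric $P$ we have $B=((1-q)^2+q^2)I+2q(1-q)P$. Its largest eigenvalue on $\1^\perp$ is $r=(1-q)^2+2q(1-q)\lambda_2+q^2$, which gives \eqref{eq:symmetric}.
\end{proof}

In the transitive case we replace the Euclidean norm by a quadratic form adapted to $P_q$.

\begin{proof}[Proof of Theorem \ref{thm:transitive}]
Let $m=\max_{i>1}\lambda_{q,i}^2$. At $m$, the first product in $f$ vanishes and all terms of the sum are nonnegative, so $f(m)\le0$. As $f$ is monic, $\xi_1$ exists, $\xi_1\ge m$, and $f>0$ to the right of $\xi_1$. Fix $\xi>\xi_1$. Dividing $f(\xi)>0$ by $\prod_{i>1}(\xi-\lambda_{q,i}^2)>0$ gives
\[
g:=\frac{q^2}N\sum_{i>1}\frac{1-\lambda_i^2}{\xi-\lambda_{q,i}^2}<1 .
\]
Let $R$ be the inverse of $\xi I-P_q^2$ on $\1^\perp$, extended by $R\1=0$, and put $V(y)=y^\top Ry$. The matrix $R$ is positive semidefinite and commutes with $P_q$, so
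\begin{equation}
\label{eq:resolvent}
0\le y^\top P_qRP_q\,y=\xi V(y)-\|y\|^2\qquad\text{for }y\perp\1 .
\end{equation}

We claim that
\begin{equation}
\label{eq:noise}
D:=\mE[KRK^\top]-P_qRP_q=gI .
\end{equation}
First, $D$ is diagonal: the $(i,j)$ entry of $KRK^\top$ is bilinear in rows $i$ and $j$ of $K$, and these are independent for $i\ne j$. Next, if a permutation matrix $\Pi$ commutes with $P$, then it commutes with $R$, and $\Pi K\Pi^\top$ has the same law as $K$. Thus $\Pi D\Pi^\top=D$, and by transitivity all diagonal entries of $D$ are equal. Finally, by \eqref{eq:B},
\[
\tr D=\tr\big(R(B-P_q^2)\big)=q^2\tr\big(R(I-P^2)\big)=Ng ,
\]
which proves the claim.

By \eqref{eq:resolvent} and \eqref{eq:noise}, every fixed $y\perp\1$ satisfies
\begin{equation}
\label{eq:drift}
\mE V(K^\top y)=\xi V(y)-(1-g)\|y\|^2\le\xi V(y).
\end{equation}
Since $y(t-1)\perp\1$ is independent of $K(t)$, we can iterate \eqref{eq:drift}. Together with \eqref{eq:resolvent} this gives
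\[
\mE\|y(t)\|^2\le\xi\,\mE V(y(t))\le\xi^{t+1}V(y(0)).
\]
Lemma \ref{lem:reduction} shows that $\gamma\le\frac12\log\xi$ a.s. Let $\xi\downarrow\xi_1$ along a sequence.
\end{proof}

\section{Examples}
\label{sec:ex}

For uniformly random recipients, $P=J$, we have $R=(I-J)/(\xi-(1-q)^2)$, and the equality in \eqref{eq:drift} becomes
\[
\mE\|K^\top y\|^2=\big((1-q)^2+q^2(1-N^{-1})\big)\|y\|^2\qquad\text{for }y\perp\1 .
\]
The factor on the right is $\xi_1$. So in this case the proof of Theorem \ref{thm:transitive} reduces to a Euclidean potential argument of the kind used in \cite{KDG}.

To see that Theorem \ref{thm:general} needs a condition on $P$, take $N=3$, $q=1/2$ and the deterministic recipients $\beta_1=2$, $\beta_2=3$, $\beta_3=2$. For $v\perp\1$ we have $Kv=-\frac12(v_3,v_1,v_1)^\top$, hence $v^\top Bv\le\frac12\|v\|^2$, and the right side of \eqref{eq:general} is negative. However, the transient vertex $1$ receives no messages, so its estimate stays equal to $x_1(0)$. For $x(0)=e_1$ its error is $2/3$ at all times, and \eqref{eq:general} fails.

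\section{Summary and open questions}
\label{sec:conc}

Once the weights are known to decay subexponentially, the two theorems of \cite{GK} come down to the one-step inequalities \eqref{eq:step} and \eqref{eq:drift}. The proofs also show where the hypotheses enter. Independence of the recipients within a round is used only in \eqref{eq:noise}. Theorem \ref{thm:general} therefore holds for any joint law of $\beta_1,\dots,\beta_N$ with the given marginals, as long as the rounds are i.i.d.

Transitivity serves only to make the diagonal of $D$ constant. For any symmetric $P$, the same proof gives $\gamma\le\frac12\log\xi$ a.s.\ whenever $\xi>m$ and all diagonal entries of $D$ are at most $1$, while $\xi>\xi_1$ controls only their average $g$. It is conjectured in \cite{GK} that the bound of Theorem \ref{thm:transitive} holds for symmetric $P$ without transitivity. The present argument does not decide this.

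\begin{thebibliography}{99}

\bibitem{BBTTV}
F.~B\'en\'ezit, V.~Blondel, P.~Thiran, J.~N. Tsitsiklis, and M.~Vetterli,
\emph{Weighted gossip: Distributed averaging using non-doubly stochastic matrices},
in Proc.\ IEEE International Symposium on Information Theory, 2010, pp.~1753--1757.

\bibitem{BGPS}
S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah,
\emph{Randomized gossip algorithms},
IEEE Transactions on Information Theory, 52 (2006), pp.~2508--2530.

\bibitem{FZ}
F.~Fagnani and S.~Zampieri,
\emph{Randomized consensus algorithms over large scale networks},
IEEE Journal on Selected Areas in Communications, 26 (2008), pp.~634--649.

\bibitem{G}
B.~Gerencs\'er,
\emph{Computable convergence rate bound for ratio consensus algorithms},
IEEE Control Systems Letters, 6 (2022), pp.~3307--3312. Numbering as in arXiv:2104.04802.

\bibitem{GG}
B.~Gerencs\'er and L.~Gerencs\'er,
\emph{Tight bounds on the convergence rate of generalized ratio consensus algorithms},
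IEEE Transactions on Automatic Control, 67 (2022), pp.~1669--1684.

\bibitem{GK}
B.~Gerencs\'er and M.~Kornyik,
\emph{Low complexity convergence rate bounds for the synchronous gossip subclass of push-sum algorithms},
IEEE Control Systems Letters, 8 (2024), pp.~1283--1288. Statements, proofs and numbering are cited from arXiv:2307.06157.

\bibitem{GK25}
B.~Gerencs\'er and M.~Kornyik,
\emph{Low complexity convergence rate bounds for push-sum algorithms with homogeneous correlation structure},
arXiv:2507.16601, 2025.

\bibitem{GK26}
B.~Gerencs\'er and M.~Kornyik,
\emph{On convergence rate bounds for Markovian push-sum algorithms},
arXiv:2611.30824, 2026.

\bibitem{ICH}
F.~Iutzeler, P.~Ciblat, and W.~Hachem,
\emph{Analysis of sum-weight-like algorithms for averaging in wireless sensor networks},
IEEE Transactions on Signal Processing, 61 (2013), pp.~2802--2814.

\bibitem{KDG}
D.~Kempe, A.~Dobra, and J.~Gehrke,
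\emph{Gossip-based computation of aggregate information},
in Proc.\ 44th IEEE Symposium on Foundations of Computer Science, 2003, pp.~482--491.

\end{thebibliography}

\end{document}
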